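\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\mA}{\bm{A}}\newcommand{\mB}{\bm{B}}\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}\newcommand{\mI}{\bm{I}}\newcommand{\mJ}{\bm{J}}
\newcommand{\mK}{\bm{K}}\newcommand{\mL}{\bm{L}}\newcommand{\mN}{\bm{N}}
\newcommand{\mP}{\bm{P}}\newcommand{\mQ}{\bm{Q}}\newcommand{\mR}{\bm{R}}
\newcommand{\mS}{\bm{S}}\newcommand{\mT}{\bm{T}}\newcommand{\mU}{\bm{U}}
\newcommand{\mV}{\bm{V}}\newcommand{\mW}{\bm{W}}\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}\newcommand{\mZ}{\bm{Z}}
\newcommand{\mE}{\bm{\mathcal{E}}}
\newcommand{\mTheta}{\bm{\Theta}}\newcommand{\mSigma}{\bm{\Sigma}}
\newcommand{\mOmega}{\bm{\Omega}}\newcommand{\mDelta}{\bm{\Delta}}
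\newcommand{\mPhi}{\bm{\Phi}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Sharp Conditions for Distribution-Free Consistency of the Mixture Prior Information Criterion in Multivariate Linear Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kono and Kubokawa proved that their mixture prior information criterion is consistent in both large-sample and high-dimensional multivariate regression. They assumed normal errors, a fixed number of explanatory variables, and strong signals.
We prove consistency for every error distribution with exchangeable rows, with growing numbers of candidate and true variables, and with much weaker signals.
Two conditions are needed, one on the leverage of the design and one on the signal.
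When the number $p$ of responses grows faster than $\log n$, where $n$ is the sample size, the constants in both are best possible.
For balanced designs with $k$ explanatory variables and $p/n\to c_0<1$, the boundary is $k\log k=\beta(c_0)p$, where $\beta$ is explicit and $\beta(0)=2\log2-1$.
Beyond it, a scale mixture of two normal distributions can drive the probability of correct selection to zero.
\end{abstract}

\section{Introduction}

Whether an information criterion finds the true variables of a multivariate regression depends on the number of responses.
If that number is fixed, the BIC is consistent and the AIC is not.
If it is proportional to the sample size, the roles can be reversed (Yanagihara, Wakaki and Fujikoshi, 2015).
Kono and Kubokawa (2022) derived from a mixture prior a criterion, the MPIC, that is consistent in both situations.
Their proof rests on Wishart distributions, and they left open the extensions to elliptical errors and to a growing number of explanatory variables.
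We treat the two extensions together, for a class of errors much larger than the elliptical one, and determine how far they can be taken.

Let $\mY$ be an $n\times p$ matrix of responses.
Let $\mX$ be a nonrandom $n\times k$ matrix of rank $k\ge2$ whose first column is $\bm1_n$.
A model is a subset $j$ of $\omega=\{1,\dots,k\}$ that contains $1$.
We write $k_j$ for its size, $\mX_j$ for the corresponding columns, $\mP_j$ for the projection onto their span, and $\mQ_j=\mI_n-\mP_j$.
The data follow
\[
 \mY=\mX_*\mTheta_*+\mE,\qquad \mX_*=\mX_{j_*},
\]
where $j_*$ belongs to a family $\cJ$ of candidate models, possibly the family of all $2^{k-1}$ models.
A subscript $*$ always stands for $j_*$.
With $\hat\mSigma_j=\mY^\top\mQ_j\mY/n$, we select a minimizer over $\cJ$ of
\[
 {\rm IC}_m(j)=n\log|\hat\mSigma_j|+np(\log2\pi+1)+m(j).
\]
The two versions ${\rm MPIC}_{\rm Approx}$ and ${\rm MPIC}_\pi$ of the MPIC have the penalties
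\begin{align*}
 m_{\rm Approx}(j)&=\frac{np(2k_j+p+1)}{n-p-k_j-1}-2\log w_j,\\
 m_\pi(j)&=m_{\rm Approx}(j)-2\log\left\{1+\frac{1-w_j}{w_j}\,
 \frac{\int f(\mY\mid\mX_j\mTheta,\hat\mSigma_j)\pi(\mTheta\mid\hat\mSigma_j)\,d\mTheta}{f(\mY\mid\mP_j\mY,\hat\mSigma_j)}\right\}.
\end{align*}
Here $f$ is the matrix normal density and $w_j\in(0,1)$ is the mixture weight.
The smooth part $\pi$ of the prior satisfies $\pi(\mTheta\mid\mSigma)=|\mSigma|^{-k_j/2}\pi(\mTheta\mSigma^{-1/2}\mid\mI_p)$.
The recommended weight is
\begin{equation}\label{eq:w}
 w_j=\frac{p^{\varepsilon k_j}}{n^{\varepsilon k_j}+p^{\varepsilon k_j}},\qquad 0<\varepsilon<1/2 .
\end{equation}

\begin{definition}
${\rm IC}_m$ is \emph{consistent} if, with probability tending to one, $j_*$ is its unique minimizer over $\cJ$.
\end{definition}

All limits are taken under
\[
 n\to\infty,\qquad c=p/n\to c_0\in[0,1),
\]
and $k$, $j_*$, $\cJ$, $\mX$, $\mTheta_*$ and the law of $\mE$ may all change with $n$.

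Earlier work relaxes the assumptions of Kono and Kubokawa in several ways.
Oda and Yanagihara (2020) let $k$ grow under normality.
Yanagihara (2015) treated nonnormal errors for fixed $k$ under moment conditions.
The closest results are those of Bai, Fujikoshi and Hu (2018) and Bai, Choi, Fujikoshi and Hu (2022, 2023), on the AIC, the BIC, $C_p$ and kick-one-out rules.
They allow $k$ proportional to $n$, but require $c_0>0$ and a standardized error matrix whose $np$ entries are i.i.d.\ with finite fourth moment.
The latter requirement excludes every nonnormal elliptical law.

We assume only that the rows of $\mE$ are exchangeable and that their sample covariance matrix is nonsingular.
The design enters through its largest centered leverage
\[
 h=\max_i(\mP_\omega)_{ii}-1/n\ \ge\ (k-1)/n .
\]
We show that the MPIC is consistent when $nh\log k=o(p+\log n)$.
If $p/\log n\to\infty$ and $k\to\infty$, it remains consistent up to the boundary $nh\log k=\beta(c_0)p$, and it can fail beyond this boundary.
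Thus the results for i.i.d.\ entries do not carry over to elliptical errors.
We also find the sharp signal condition.
It asks for noncentrality of order $p+\log n$ per omitted variable, whereas Kono and Kubokawa assume order $np$.
For fixed $k$, their consistency theorem is a special case of Theorem~\ref{thm:fixed}.

The idea of using permutations of the observations to relate robustness to the design goes back to Box and Watson (1962) and Mardia (1971), who computed moments of a single test statistic.
To compare exponentially many models with exact constants, we need instead the extreme eigenvalues of a compressed, randomly permuted projection.
We show that these are determined by the diagonal of the projection.
This is related to the asymptotic freeness over the diagonal of Au et al.\ (2021), which concerns normalized traces and does not control extreme eigenvalues.

Section~\ref{sec:lr} bounds the likelihood ratios of all models at once.
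Section~\ref{sec:cons} contains the consistency theorems and their converse.
Section~\ref{sec:disc} discusses the constants and the choice of weight, and Section~\ref{sec:conc} lists limitations.
The proofs are collected in the appendix.

\section{Likelihood Ratios under Exchangeable Errors}\label{sec:lr}
\subsection{Derivation}

Let $\mJ=\mI_n-\bm1_n\bm1_n^\top/n$ and $\mS=\mE^\top\mJ\mE$.
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\begin{assumption}\label{ass:exch}
The rows of $\mE$ are exchangeable, and $\mS$ is nonsingular with probability tending to one.
\end{assumption}

Choose an $n\times(k-1)$ matrix $\mU$ with orthonormal columns such that $\mU\mU^\top=\mJ-\mQ_\omega$.
Its rows have squared norm at most $h$.
The fit that the explanatory variables obtain from pure noise is described by $\mU^\top\mH\mU$, where $\mH=\mJ\mE\mS^{-1}\mE^\top\mJ$.
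This $\mH$ is an \emph{exchangeable projection}: a random orthogonal projection with $\mH\bm1_n=\bm0$ whose law is invariant under simultaneous permutations of rows and columns.

Define
\[
 D(x\|c)=x\log\frac xc+(1-x)\log\frac{1-x}{1-c},\qquad
 [x_-,x_+]=\{x\in[0,1]: D(x\|c)\le h\log k\}.
\]
The interval contains $c$ and can be computed from $p$ and $\mX$.
Since $\partial_x^2D\ge1/x$,
\begin{equation}\label{eq:xpm}
 (x_\pm-c)^2\le2x_+h\log k,\qquad\text{and hence}\qquad x_+\le2(c+h\log k).
\end{equation}

\begin{theorem}\label{thm:proj}
Let $n\ge16$, and let $\mH$ be any exchangeable projection of rank $p\ge1$.
Put $q=1+\log k$ and $\rho=q^{3/8}\{h(c+hq)\}^{1/2}$.
Then, for an absolute constant $C$,
\begin{equation}\label{eq:off}
 E\|\mU^\top(\mH-\diag\mH)\mU\|\le C\rho .
\end{equation}
Moreover, the spectrum of $\mU^\top\mH\mU$ is contained in $[x_--O_p(\rho),\,x_++O_p(\rho)]$.
\end{theorem}

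What matters here is that the exponent $3/8$ is less than $1/2$.
If $k\to\infty$ and $h\log k\asymp c$, then $x_+-x_-\asymp c$ while $\rho=o(c)$, so no constant is lost.

We now pass to likelihood ratios, with an error measured on a scale $\kappa=\kappa_n$.
Later $n\kappa$ will be the penalty per variable.

\begin{assumption}\label{ass:lev}
The sequence $\kappa>0$ is bounded, $h=o(\kappa)$, $c+h\log k=O(\kappa)$, and $\limsup x_+<1$.
\end{assumption}

Let $a_j=|j\setminus j_*|$ and $b_j=|j_*\setminus j|$ count the redundant and the omitted variables, and set
\begin{gather*}
 \hat\mOmega_j=\mS^{-1/2}\mTheta_*^\top\mX_*^\top\mQ_j\mX_*\mTheta_*\mS^{-1/2},\\
 F_j(x,y)=a_j\log(1-x)-b_j\log(1-y)+\log|\mI_p+(1-y)\hat\mOmega_j| .
\end{gather*}

\begin{theorem}\label{thm:lr}
Under Assumptions~\ref{ass:exch} and \ref{ass:lev}, with probability tending to one, every $\hat\mSigma_j$ is nonsingular and
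\[
 F_j(x_+,x_-)-r_j\ \le\ \log\frac{|\hat\mSigma_j|}{|\hat\mSigma_*|}\ \le\ F_j(x_-,x_+)+r_j\qquad\text{for all models } j .
\]
Here $r_j=o_p(1)\{\kappa(a_j+b_j)+\log|\mI_p+\hat\mOmega_j|\}$, and the factor $o_p(1)$ does not depend on $j$.
\end{theorem}

If $h\log k=o(\kappa)$, then $x_\pm=c+o(\kappa)$ and the two bounds agree.
The error distribution then affects the likelihood ratios only through $\hat\mOmega_j$.

\subsection{Examples}

Assumption~\ref{ass:exch} holds whenever the rows of $\mE$ are i.i.d.\ with a density on $\R^p$.
This covers skewed laws and elliptical laws such as the multivariate Cauchy distribution.
The rows may also share a random shift or a random nonsingular scale matrix.

We call a design balanced if $nh/(k-1)\to1$.
Examples are two-level orthogonal designs and one-way layouts with equal group sizes.
More generally, $h=O(k/n)$ if the entries of $\mX$ are bounded and $\liminf\lambda_{\min}(\mX^\top\mX/n)>0$.

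The following \emph{block design} will turn out to be least favorable.
Take $k-1$ disjoint blocks of $\ell$ rows, with $\ell$ even, and label them $2,\dots,k$.
Let $\bm u_i$ equal $\ell^{-1/2}$ on one half of block $i$, $-\ell^{-1/2}$ on the other half, and $0$ elsewhere.
Put $\mU=(\bm u_2,\dots,\bm u_k)$ and $\mX=(\bm1_n,\sqrt n\,\mU)$.
Then $\mX^\top\mX=n\mI_k$ and $h=1/\ell$.
If $k=o(n)$ and $\ell$ is as large as possible, this design is balanced.

\section{Consistency}\label{sec:cons}

Write $\cJ_+=\{j\in\cJ:b_j=0\}$ and $\cJ_-=\cJ\setminus\cJ_+$.
Given a positive definite matrix $\mSigma_*$, let
\[
 \mOmega_j=n^{-1}\mSigma_*^{-1/2}\mTheta_*^\top\mX_*^\top\mQ_j\mX_*\mTheta_*\mSigma_*^{-1/2},
\]
so that $n\mOmega_j$ is the usual noncentrality matrix.
Let the columns of $\mN$ be an orthonormal basis of the row space of $\mJ\mX_*\mTheta_*\mSigma_*^{-1/2}$, whose dimension is less than $k_*$.
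Put $\hat\tau=\|\mN^\top\mSigma_*^{-1/2}\mS\mSigma_*^{-1/2}\mN\|/n$, with $\hat\tau=1$ if that space is trivial.

\begin{assumption}\label{ass:scale}
$\hat\tau\le1+o_p(1)$.
\end{assumption}

This assumption only fixes the unit in which the signal is measured, since any error distribution satisfies it for a large enough $\mSigma_*$.
For centered i.i.d.\ rows $\bm e_i$, one may take $\mSigma_*$ to be their covariance matrix if $\bm z=\mN^\top\mSigma_*^{-1/2}\bm e_1$ satisfies $E\|\bm z\|^4=o(n)$, by Chebyshev's inequality.
The same is true if $k_*$ is bounded and $\|\bm z\|^2$ is uniformly integrable, by the law of large numbers.

We say that a penalty, which may be random, has \emph{slope} $\kappa$ if
\[
 \max_{j\in\cJ\setminus\{j_*\}}\frac{|m(j)-m(j_*)-n\kappa(k_j-k_*)|}{a_j+b_j}=o_p(n\kappa).
\]
The AIC has slope $2c$ and the BIC has slope $c\log n$.

\begin{theorem}\label{thm:ic}
Under Assumptions~\ref{ass:exch}, \ref{ass:lev} and \ref{ass:scale}, a criterion whose penalty has slope $\kappa$ is consistent if
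\begin{gather}
 \limsup\frac1\kappa\log\frac1{1-x_+}<1,\tag{L}\label{eq:L}\\
 \liminf\min_{j\in\cJ_-}\frac1\kappa\left\{\log\frac1{1-x_-}+\frac1{b_j}\log|\mI_p+(1-x_-)\mOmega_j|\right\}>1.\tag{S}\label{eq:S}
\end{gather}
\end{theorem}

Suppose that each $\mOmega_j$ has $b_j$ eigenvalues of size at least $\delta$.
Then it suffices that
\[
 \frac1{1-x_+}<e^\kappa<\frac1{1-x_-}+\delta
\]
hold with margins of order $\kappa$.
The next theorem shows that neither inequality can be relaxed.

\begin{theorem}\label{thm:sharp}
Consider block designs with $h=o(c)$ and $h\log k=O(c)$.
Let $\cJ$ contain all models, and let $\kappa\asymp c$.
In each of the following cases there are $j_*$, $\mTheta_*$ and centered i.i.d.\ error rows with covariance matrix $\mSigma_*$, satisfying Assumptions~\ref{ass:exch} and \ref{ass:scale}, for which every criterion with slope $\kappa$ selects $j_*$ with probability tending to zero.
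\begin{enumerate}
\item[(1)] $\liminf\kappa^{-1}\log\{1/(1-x_+)\}>1$.
In this case $\cJ_-$ is empty, and the error law is a scale mixture of two normal laws.
\item[(2)] $\limsup x_+<1$, and $\delta=\delta_n>0$ satisfies $\limsup\kappa^{-1}\log\{(1-x_-)^{-1}+\delta\}<1$.
In this case every $\mOmega_j$ has $b_j$ eigenvalues equal to $\delta$.
\end{enumerate}
\end{theorem}

We apply these results to the MPIC. Define
\[
 \beta(x)=\frac1xD\bigl(1-e^{1-(1-x)^{-2}}\,\big\|\,x\bigr)\quad(0<x<1),\qquad \beta(0)=2\log2-1 .
\]

\begin{theorem}\label{thm:mpic}
Use the weight \eqref{eq:w}, and put $\kappa=(1-c)^{-2}-1+2\varepsilon n^{-1}\log(n/p)$.
Suppose that Assumptions~\ref{ass:exch} and \ref{ass:scale} and condition \eqref{eq:S} hold.
Then ${\rm MPIC}_{\rm Approx}$ is consistent in each of the following cases:
\begin{enumerate}
\item[(1)] $nh\log k=o(p+\log n)$;
\item[(2)] $p/\log n\to\infty$, $k\to\infty$, and $\limsup (nh\log k)/p<\beta(c_0)$.
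\end{enumerate}
For every $c_0\in[0,1)$, the statement becomes false if $\beta(c_0)$ is replaced by a larger number, or if the constant $1$ on the right of \eqref{eq:S} is replaced by a smaller one.
All of this also holds for ${\rm MPIC}_\pi$ if $\pi(\cdot\mid\mI_p)\le1$ and $\liminf\lambda_{\min}(\mX^\top\mX/n)>0$.
\end{theorem}

The bound on $\pi$ is met by both the normal and the uniform prior of Kono and Kubokawa.
Since $n\kappa\asymp p+\log n$, condition \eqref{eq:S} holds when $b_j$ eigenvalues of each $n\mOmega_j$ exceed a sufficiently large multiple of $p+\log n$.
If $k_*$ is bounded, one such eigenvalue is enough.
For balanced designs with $c_0>0$, both $k$ and $k_*$ may be of order $n/\log n$.

When $k$ is fixed, the penalty need not have a slope.

\begin{theorem}\label{thm:fixed}
Let $k$, $j_*$ and $\cJ$ be fixed.
Suppose that Assumption~\ref{ass:exch} holds and that the error rows are centered with covariance matrix $\mSigma_*$.
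For $j\in\cJ_-$, suppose that $\mOmega_j$ has constant rank $\gamma_j\ge1$ and that the nonzero eigenvalues of $\mOmega_j/p$ are bounded away from zero.
Let $m(j)-m(j_*)=\mu_j+O_p(1)$ with $\mu_j$ nonrandom.
Then ${\rm IC}_m$ is consistent in each of the following cases:
\begin{enumerate}
\item[(1)] $p\to\infty$, $nh=o(p)$, $\liminf\mu_j/(n\log p)>-\gamma_j$ for $j\in\cJ_-$, and $\liminf\mu_j/p>-a_j\lim c^{-1}\log(1-c)$ for $j\in\cJ_+\setminus\{j_*\}$;
\item[(2)] $p$ is bounded, $\liminf\mu_j/n\ge0$ for $j\in\cJ_-$, and $\mu_j\to\infty$ for $j\in\cJ_+\setminus\{j_*\}$.
\end{enumerate}
For i.i.d.\ normal rows, neither the condition $nh=o(p)$ nor the intercept is needed.
\end{theorem}

The normal case gives Theorem~3.1 of Kono and Kubokawa (2022), and the choice $\mu_j=m_{\rm Approx}(j)-m_{\rm Approx}(j_*)$ gives their Theorem~3.2.
Their bound on $m_\pi-m_{\rm Approx}$ is deterministic, so both theorems extend to all the errors allowed here.

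\section{Discussion}\label{sec:disc}

The constant $\beta(c_0)$ measures how many candidate variables the MPIC tolerates when nothing is known about the errors.
The same argument applies to the AIC as long as $1-e^{-2c_0}>c_0$ or $c_0=0$, and gives the constant $\lim D(1-e^{-2c}\|c)/c$.
Evaluating the two formulas gives the following values.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$c_0$ & 0 & 0.1 & 0.3 & 0.5\\
\midrule
MPIC & 0.39 & 0.52 & 0.85 & 0.99\\
AIC & 0.39 & 0.30 & 0.17 & 0.07\\
\bottomrule
\end{tabular}
\end{center}

We can also compute how much signal is lost by dropping normality.
Let $c_0>0$ and $h\log k\to0$.
Suppose that $j$ is obtained by deleting one variable from $j_*$, and that the nonzero eigenvalue $\delta$ of $\mOmega_j$ is bounded.
For normal errors, $\mN^\top\mSigma_*^{1/2}\mS^{-1}\mSigma_*^{1/2}\mN$ is the inverse of a Wishart matrix of order $o(n)$ with $n-p+o(n)$ degrees of freedom.
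By Theorem~\ref{thm:lr}, the deletion raises $\log|\hat\mSigma_j|$ by $\log\{(1+\delta)/(1-c)\}+o_p(1)$.
The critical $\delta$ is therefore $(1-c)e^\kappa-1$ under normality, against $e^\kappa-(1-c)^{-1}$ in the worst case.
The second is exactly $1/(1-c)$ times the first.

Finally, a design that violates \eqref{eq:L} can often be handled by a smaller weight.
Suppose that $h\log n=O(1)$ and $\limsup x_+<1$, and take
\[
 w_j=\left(n^{-h/2}\,\frac{1-x_+}{1-c}\right)^{nk_j}.
\]
Then ${\rm MPIC}_{\rm Approx}$ has slope
\[
 \kappa=(1-c)^{-2}-1+h\log n+2\log\frac{1-c}{1-x_+}\ \ge\ h\log n+2\log\frac1{1-x_+}.
\]
Assumption~\ref{ass:lev} and condition \eqref{eq:L} now hold automatically, and \eqref{eq:S} has to be met for this $\kappa$.

\section{Concluding Remarks}\label{sec:conc}

The consistency of the MPIC requires neither normality nor independent error coordinates.
In their place one needs a bound on $h\log k$, and we have found the best such bound together with the best signal condition.

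The converse is a worst-case statement over designs and error laws, and it is proved for slopes $\kappa\asymp c$.
It does not cover equality in \eqref{eq:L} or \eqref{eq:S}, and we do not claim that case (1) of Theorem~\ref{thm:mpic} is optimal when $p=O(\log n)$.
For special error laws $k$ may be larger, as the work on i.i.d.\ entries cited above shows.
We have studied selection only.
The interpretation of the MPIC as an estimator of the Kullback--Leibler risk still relies on normality.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Au, B., C\'ebron, G., Dahlqvist, A., Gabriel, F. and Male, C. (2021). Freeness over the diagonal for large random matrices. \emph{Ann. Probab.} 49, 157--179. arXiv:1805.07045.

Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2022). Asymptotics of AIC, BIC and $C_p$ model selection rules in high-dimensional regression. \emph{Bernoulli} 28, 2375--2403.

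Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

Bai, Z., Fujikoshi, Y. and Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 419--487.

Bandeira, A. S., Kunisky, D., Nizi\'c-Nikolac, P., Pesenti, L. and Wang, R. (2026). Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

Box, G. E. P. and Watson, G. S. (1962). Robustness to non-normality of regression tests. \emph{Biometrika} 49, 93--106.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.

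Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica} 34, 13--18.

Kono, H. and Kubokawa, T. (2022). Consistent Bayesian information criterion based on a mixture prior for possibly high-dimensional multivariate linear regression models. arXiv:2208.09157.

Mardia, K. V. (1971). The effect of nonnormality on some multivariate tests and robustness to nonnormality in the linear model. \emph{Biometrika} 58, 105--121.

Oda, R. and Yanagihara, H. (2020). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. \emph{Electron. J. Stat.} 14, 1386--1412.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Yanagihara, H. (2015). Conditions for consistency of a log-likelihood-based information criterion in normal multivariate linear regression models under the violation of the normality assumption. \emph{J. Japan Statist. Soc.} 45, 21--56.

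Yanagihara, H., Wakaki, H. and Fujikoshi, Y. (2015). A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large. \emph{Electron. J. Stat.} 9, 869--897.
\endgroup

\appendix
\section{Proofs}

Throughout, $d=k-1$, so that $d/n\le h$.
The symbol $\circ$ denotes the entrywise product and $\preceq$ the Loewner order.

\subsection{Proof of Theorem \ref{thm:proj}}

In this subsection $C$ denotes absolute constants.
We begin with two lemmas.
The first is a bound of the type introduced by Bandeira, Boedihardjo and van Handel (2023).
For the approach to such bounds through creation and annihilation operators, see Bandeira et al.\ (2026).
We claim no novelty for this lemma and prove the version that we need.

\begin{lemma}\label{lem:series}
Let $\mA_1,\dots,\mA_N$ be real matrices of a common size with $d$ columns, and let $\epsilon_r$ be independent uniform signs. Put
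\[
 \sigma^2=\max\Bigl\{\Bigl\|\sum_r\mA_r\mA_r^\top\Bigr\|,\Bigl\|\sum_r\mA_r^\top\mA_r\Bigr\|\Bigr\},\qquad
 v^2=\bigl\|(\tr\mA_r^\top\mA_t)_{r,t}\bigr\| .
\]
Then $E\|\sum_r\epsilon_r\mA_r\|^2\le C\{\sigma^2+v^2(1+\log d)\}$.
\end{lemma}

\begin{proof}
Let $\mathcal A_r=\left(\begin{smallmatrix}0&\mA_r\\ \mA_r^\top&0\end{smallmatrix}\right)$.
Then $\|\sum\mathcal A_r^2\|=\sigma^2$ and $\|\sum x_r\mathcal A_r\|_F^2\le2v^2\sum x_r^2$ for real $x_r$.
We work in the $L^2$ space of vector-valued functions $f=\sum_Tf_T\epsilon_T$ of the signs, where $\epsilon_T=\prod_{r\in T}\epsilon_r$.
Put $\partial_rf=\sum_{T\ni r}f_T\epsilon_{T\setminus\{r\}}$.
This operator is a contraction, multiplication by $\epsilon_r$ equals $\partial_r+\partial_r^*$, and $\partial_t\partial_r^*=\partial_r^*\partial_t$ for $r\ne t$.
Thus multiplication by $\mathcal X=\sum\epsilon_r\mathcal A_r$ equals $\mathcal C+\mathcal C^*$ with $\mathcal C=\sum\mathcal A_r\partial_r^*$, and
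\[
 \|\mathcal Cf\|^2=\sum_r\|\partial_r^*\mathcal A_rf\|^2+\sum_{r\ne t}\langle\mathcal A_r\partial_tf,\mathcal A_t\partial_rf\rangle
 \le\sigma^2\|f\|^2+\sum_{r,t}\langle\mathcal A_r\partial_tf,\mathcal A_t\partial_rf\rangle .
\]
For vectors $y_r$, put $z_{\alpha\beta\gamma}=\sum_r(\mathcal A_r)_{\alpha\beta}(y_r)_\gamma$. By the Cauchy--Schwarz inequality,
\[
 \sum_{r,t}\langle\mathcal A_ry_t,\mathcal A_ty_r\rangle=\sum_{\alpha,\beta,\gamma}z_{\alpha\beta\gamma}z_{\alpha\gamma\beta}
 \le\sum_{\alpha,\beta,\gamma}z_{\alpha\beta\gamma}^2\le2v^2\sum_r\|y_r\|^2 .
\]
If $f$ has degree at most $l$, then $\sum_r\|\partial_rf\|^2\le l\|f\|^2$.
Hence $\|\mathcal Cf\|\le b\|f\|$ with $b^2=\sigma^2+2lv^2$.
Since $\mathcal C^*$ does not raise the degree, duality gives $\|\mathcal C^*f\|\le b\|f\|$ as well.
It follows that $E\|\mathcal X^ly\|^2\le(2b)^{2l}$ for every fixed unit vector $y$.
Summing over the last $d$ coordinate vectors gives $E\|\sum\epsilon_r\mA_r\|^{2l}\le d(2b)^{2l}$.
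Take $l=\lceil1+\log d\rceil$.
\end{proof}

The second lemma adapts the matrix Chernoff bound of Tropp (2012) to exchangeable weights.

\begin{lemma}\label{lem:chernoff}
Let $\bm a_1,\dots,\bm a_N\in\R^d$ satisfy $\|\bm a_r\|^2\le g$ and $\mG=\sum\bm a_r\bm a_r^\top\preceq\mI_d$.
Let $y_1,\dots,y_N$ be exchangeable, and put $\mT=\sum y_r\bm a_r\bm a_r^\top$.
\begin{enumerate}
\item[(1)] If $y_r\in[0,1]$ and $\sum y_r$ equals a fixed integer $t$, then for all real $\theta$,
\[
 E\tr e^{\theta\mT/g}\le2\tr e^{\psi(\theta)\mG/g},\qquad \psi(\theta)=\log\{1+(e^\theta-1)t/N\}.
\]
\item[(2)] If $y_r\in[0,\nu]$ and $\sum y_r\le t$ for constants $\nu$ and $t$, then $E\|\mT\|\le2(t+\nu)/N+\nu g\log(2d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The function $\phi(y)=\tr e^{\theta\mT/g}$ is positive and convex in $y$.
It is increasing in each coordinate if $\theta\ge0$ and decreasing if $\theta\le0$.
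Let $\phi_i$ be its average over the indicator vectors of $i$-element sets. Then $\phi_i$ is monotone in $i$.
The vector $y$ is a convex combination of indicators of $t$-element sets, so averaging over permutations gives $E\phi(y)\le\phi_t$.

Let $\xi_r$ be independent Bernoulli$(t/N)$ variables.
An integer mean of a binomial law is also its median (Kaas and Buhrman, 1980), so $\phi_t\le2E\phi(\xi)$.
For independent symmetric matrices $\mZ_r$, Lemma~3.4 of Tropp (2012) states that $E\tr\exp(\sum\mZ_r)\le\tr\exp(\sum\log Ee^{\mZ_r})$.
Since $\psi$ is convex and $\psi(0)=0$, we have for $\bm a_r\neq\bm0$
\[
 \log Ee^{\theta\xi_r\bm a_r\bm a_r^\top/g}=\psi(\theta\|\bm a_r\|^2/g)\frac{\bm a_r\bm a_r^\top}{\|\bm a_r\|^2}\preceq\frac{\psi(\theta)}g\bm a_r\bm a_r^\top .
\]
This proves (1).

(2) We may assume that $\nu=1$ and $t\le N$.
Replace $y_r$ by $y_r+\alpha(1-y_r)$, where $\alpha\in[0,1]$ makes the sum equal to $\lceil t\rceil$.
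This preserves exchangeability and does not decrease $\mT$.
Part (1) with $\theta=1$ and Jensen's inequality give $E\|\mT\|\le g\log(2d)+(e-1)\lceil t\rceil/N$.
\end{proof}

We turn to the theorem. Put $s=c+hq$ and $N=\lfloor n/4\rfloor\ge4$.

\medskip\noindent\emph{Step 1: decoupling.}
Let $\mK$ have zero diagonal and, for $a\ne b$, the entries
\[
 K_{ab}=H_{ab}+\frac{H_{aa}+H_{bb}}{n-2}-\frac p{(n-1)(n-2)} .
\]
Because $\mU^\top\bm1_n=\bm0$,
\[
 \mU^\top\mK\mU=\mU^\top\mH\mU-\frac n{n-2}\mU^\top(\diag\mH)\mU+\frac p{(n-1)(n-2)}\mI_d .
\]
This differs from the matrix in \eqref{eq:off} by at most $3/(n-2)\le C\rho$ in norm, so it suffices to bound $E\|\mU^\top\mK\mU\|$.

Choose a list of $2N$ disjoint ordered pairs $(a,a')$ of row indices uniformly at random.
To each pair attach the vector with entries $2^{-1/2}$ at $a$, $-2^{-1/2}$ at $a'$, and $0$ elsewhere.
Let the first $N$ of these vectors be the columns of $\mDelta_1$, and the others those of $\mDelta_2$.
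Fix $a\ne b$.
From $\mH\bm1_n=\bm0$ and $\tr\mH=p$ we get the following sums over distinct $a',b'\notin\{a,b\}$:
\[
 \sum_{b'}H_{ab'}=-H_{aa}-H_{ab},\qquad \sum_{a',b'}H_{a'b'}=2(H_{aa}+H_{bb}+H_{ab})-p .
\]
So the average of $H_{ab}-H_{ab'}-H_{a'b}+H_{a'b'}$ over such $a',b'$ is $K_{ab}(n-1)/(n-3)$.
Averaging over the list with $\mH$ fixed therefore gives
\[
 E_{\Delta}\bigl[\mDelta_1\mDelta_1^\top\mH\mDelta_2\mDelta_2^\top\bigr]=\frac{N^2}{n(n-3)}\mK .
\]
By Jensen's inequality, \eqref{eq:off} follows once we show, for every fixed list, that
\begin{equation}\label{eq:goal}
 E\|\mA_1^\top\mB\mA_2\|^2\le Chsq^{3/4},\qquad \mA_i=\mDelta_i^\top\mU,\quad \mB=\mDelta_1^\top\mH\mDelta_2 .
\end{equation}
Here $\|\mA_i\|\le1$, $\|\mB\|\le1$ and $\|\mB\|_F^2\le p$.
The rows $\bm a_r^\top$ of $\mA_1$ and $\bm b_t^\top$ of $\mA_2$ have squared norm at most $2h$.
Permuting pairs, and swapping the two indices within a pair, are permutations of the observations.
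Hence the law of $\mB$ is invariant under signed permutations of its rows and, separately, of its columns.

\medskip\noindent\emph{Step 2: the columns.}
Let $\mV=\mB\mA_2$ have rows $\bm v_r^\top$, and put $\lambda=\|\mV\|^2$ and $\nu=\max_r\|\bm v_r\|^2$. We claim that
\begin{equation}\label{eq:V}
 E\lambda\le Cs,\qquad E\nu\le Csq^{-1/2}.
\end{equation}
In law, $\mV=\sum_t\epsilon_t\mB_{\cdot t}\bm b_t^\top$ with signs independent of $\mB$.
Apply Lemma~\ref{lem:series} given $\mB$.
We have $\|\sum_t\|\bm b_t\|^2\mB_{\cdot t}\mB_{\cdot t}^\top\|\le2h$.
By the Schur product theorem, $v^2=\|\mB^\top\mB\circ\mA_2\mA_2^\top\|\le2h$.
The weights $\|\mB_{\cdot t}\|^2\in[0,1]$ are exchangeable with sum at most $p$, so Lemma~\ref{lem:chernoff}(2) gives $E\|\sum_t\|\mB_{\cdot t}\|^2\bm b_t\bm b_t^\top\|\le Cs$.
This proves the first bound.

Next, $\|\bm v_r\|^2\le2h+\chi_r$ with $\chi_r=\sum_{t\ne t'}B_{rt}B_{rt'}\bm b_t^\top\bm b_{t'}$.
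Using first sign changes and then permutations of the columns, we get
\[
 \sum_rE\chi_r^2=2\sum_r\sum_{t\ne t'}E[B_{rt}^2B_{rt'}^2](\bm b_t^\top\bm b_{t'})^2
 \le\frac{2d}{N(N-1)}\sum_rE\|\mB_{r\cdot}\|^4\le\frac{2dp}{N(N-1)}\le Chc .
\]
Hence $E\nu\le2h+C\sqrt{hc}$. The second bound follows because $h\le s/q$.

\medskip\noindent\emph{Step 3: the rows.}
In law, $\mA_1^\top\mV=\sum_r\epsilon_r\bm a_r\bm v_{\varphi(r)}^\top$, where the signs, the uniform permutation $\varphi$, and $\mV$ are independent.
Put $\mG=\mA_1\mA_1^\top$, $\mW=\mV\mV^\top$ and $\mW^\varphi=(W_{\varphi(r)\varphi(t)})_{r,t}$.
Lemma~\ref{lem:series} gives
\begin{equation}\label{eq:rows}
 E\|\mA_1^\top\mV\|^2\le CE\Bigl[h\lambda+\Bigl\|\sum_r\|\bm v_{\varphi(r)}\|^2\bm a_r\bm a_r^\top\Bigr\|+q\|\mG\circ\mW^\varphi\|\Bigr].
\end{equation}
Since $\sum_r\|\bm v_r\|^2\le d\lambda$, Lemma~\ref{lem:chernoff}(2) bounds the expectation of the middle term, given $\mV$, by $Ch(\lambda+q\nu)$.
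The diagonal of $\mG\circ\mW^\varphi$ is at most $2h\nu$.

For the off-diagonal part we use a fourth moment.
A subscript $0$ means that the diagonal is set to zero.
With sums over distinct indices, put
\[
 t_2(\mW)=\sum W_{ab}^4,\qquad t_3(\mW)=\sum W_{ab}^2W_{ab'}^2,\qquad t_4(\mW)=\sum W_{ab}W_{ba'}W_{a'b'}W_{b'a},
\]
so that $\tr\mW_0^4=t_2+2t_3+t_4$.
The matrix $\mW$ is positive semidefinite, with rank at most $d$, norm $\lambda$, and largest diagonal entry $\nu\le\lambda$. Therefore
\[
 t_2(\mW)\le d\lambda^2\nu^2,\qquad t_3(\mW)\le\sum_a\{(\mW^2)_{aa}\}^2\le d\lambda^3\nu,\qquad |t_4(\mW)|\le16d\lambda^4 .
\]
The last bound uses $0\le\tr\mW_0^4\le16\tr\mW^4$.
In the same way, $t_2(\mG)\le4dh^2$, $t_3(\mG)\le2dh$ and $|t_4(\mG)|\le16d$.
Write $(N)_i=N(N-1)\cdots(N-i+1)$.
Sorting the closed walks of length four by their number of distinct vertices gives
\begin{align*}
 E_\varphi\tr(\mG_0\circ\mW_0^\varphi)^4
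 &=\frac{t_2(\mG)t_2(\mW)}{(N)_2}+2\frac{t_3(\mG)t_3(\mW)}{(N)_3}+\frac{t_4(\mG)t_4(\mW)}{(N)_4}\\
 &\le Ch^4(\lambda^2\nu^2+\lambda^4/d),
\end{align*}
where we used $1/n\le h/d$.
As $q\le2d$, it follows that $E_\varphi\|\mG_0\circ\mW_0^\varphi\|\le Ch(\sqrt{\lambda\nu}+\lambda q^{-1/4})$.
The right side of \eqref{eq:rows} is thus at most $ChE[q^{3/4}\lambda+q\sqrt{\lambda\nu}]$.
By \eqref{eq:V} and the Cauchy--Schwarz inequality, this is at most $Chsq^{3/4}$.
We have proved \eqref{eq:goal}, and hence \eqref{eq:off}.

\medskip\noindent\emph{Step 4: the diagonal.}
The matrix $\mT=\mU^\top(\diag\mH)\mU$ has its spectrum in $[0,1]$.
Apply Lemma~\ref{lem:chernoff}(1) to the rows of $\mU$ with weights $H_{ii}$, and optimize over $\theta$.
This bounds $\pr(\lambda_{\max}(\mT)\ge x)$ for $x\in[c,1]$, and $\pr(\lambda_{\min}(\mT)\le x)$ for $x\in[0,c]$, by $2ke^{-D(x\|c)/h}$.

Let $M>0$ and $t=M\sqrt{hs}\le Ms$.
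If $x_\pm\pm t\in[0,1]$, then $D(x_\pm\|c)=h\log k$.
Since $\partial_x^2D\ge1/x$ and $x_+\le2s$, we then have
\[
 D(x_\pm\pm t\|c)\ge h\log k+\frac{t^2}{2(x_++t)}\ge h\log k+\frac{hM^2}{4+2M}.
\]
So the spectrum of $\mT$ leaves $[x_--t,x_++t]$ with probability at most $4e^{-M^2/(4+2M)}$.
Together with \eqref{eq:off}, this proves the second assertion. \qed

\subsection{Proof of Theorem \ref{thm:lr}}

We condition on the event that $\mS$ is nonsingular.
This event is permutation invariant, so the rows remain exchangeable.
Put
\[
 \mZ=\mU^\top\mE\mS^{-1/2},\qquad \mL=\mU^\top\mX_*\mTheta_*\mS^{-1/2}.
\]
Let $\bm\Pi$ be the projection onto the range of $\mL^\top$, and let $\zeta=\|\mZ\bm\Pi\|^2$.
We first show that
\begin{equation}\label{eq:two}
 (x_--o_p(\kappa))\mI_d\preceq\mZ\mZ^\top\preceq(x_++o_p(\kappa))\mI_d,\qquad \zeta=o_p(\kappa).
\end{equation}
We have $\mZ\mZ^\top=\mU^\top\mH\mU$ and $\rho^2=h^{1/4}(hq)^{3/4}(c+hq)=o(\kappa^2)$.
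So the first part follows from Theorem~\ref{thm:proj}.

The rank $r$ of $\bm\Pi$ is nonrandom and at most $\min(p,d)$, and we may assume that $r\ge1$.
Since $\bm\Pi$ depends on $\mE$ only through $\mS$, the matrix $\mH'=\mJ\mE\mS^{-1/2}\bm\Pi\mS^{-1/2}\mE^\top\mJ$ is an exchangeable projection of rank $r$.
Theorem~\ref{thm:proj} gives $\zeta=\|\mU^\top\mH'\mU\|\le x'+O_p(\rho)$, where $x'$ is defined like $x_+$ with $r/n\le h$ in place of $c$.
Now
\[
 x'\log\frac{x'}{eh}\le D(x'\|r/n)\le h\log k=O(\kappa).
\]
As $h=o(\kappa)$, this forces $x'=o(\kappa)$, and \eqref{eq:two} follows.

The rest of the proof uses only \eqref{eq:two}, the boundedness of $\kappa$, and $\limsup x_+<1$.
The matrix $\mR_j=\mU^\top\mQ_j\mU$ is the projection onto a subspace $V_j\subset\R^d$ of dimension $k-k_j$, and $\mQ_j=\mQ_\omega+\mU\mR_j\mU^\top$. Hence
\[
 n\mS^{-1/2}\hat\mSigma_j\mS^{-1/2}=\mI_p-\mZ^\top\mZ+(\mZ+\mL)^\top\mR_j(\mZ+\mL).
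\]
With probability tending to one, $\|\mZ\|<1$ and all these matrices are positive definite.
Write $\mPhi[V]$ for the compression of a matrix $\mPhi$ to a subspace $V$.
Sylvester's determinant identity gives $|\hat\mSigma_j|/|\hat\mSigma_\omega|=|\mPhi[V_j]|$, where
\begin{align*}
 \mPhi&=\mI_d+(\mZ+\mL)(\mI_p-\mZ^\top\mZ)^{-1}(\mZ+\mL)^\top\\
 &=\mL\mL^\top+(\mI_d+\mZ\mL^\top)^\top(\mI_d-\mZ\mZ^\top)^{-1}(\mI_d+\mZ\mL^\top).
\end{align*}
For every $\bm y\in\R^d$ we have $\|\mZ\mL^\top\bm y\|^2\le\zeta\|\mL^\top\bm y\|^2$, and so
\[
 \bigl|\,\|\bm y+\mZ\mL^\top\bm y\|^2-\|\bm y\|^2\bigr|\le\sqrt{\zeta\kappa}\,\|\bm y\|^2+(\sqrt{\zeta/\kappa}+\zeta)\|\mL^\top\bm y\|^2 .
\]
Combining this with \eqref{eq:two}, we obtain
\begin{equation}\label{eq:sand}
 \alpha_-\mI_d+\theta_-\mL\mL^\top\preceq\mPhi\preceq\alpha_+\mI_d+\theta_+\mL\mL^\top,\qquad
 \alpha_\pm=\frac{1+o_p(\kappa)}{1-x_\pm},\quad\theta_\pm=1+o_p(1).
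\end{equation}

For subspaces $V'\subset V$, the ratio $|\mPhi[V]|/|\mPhi[V']|$ is the determinant of a Schur complement.
It is therefore increasing in the positive definite matrix $\mPhi$.
Take $V'=V_{j\cup j_*}$, which has codimension $b_j$ in $V_j$ and $a_j$ in $V_*$.
The map $\mL^\top$ vanishes on $V_*$, and $\mL^\top\mR_j\mL=\hat\mOmega_j$.
Applying the lower bound in \eqref{eq:sand} with $V=V_j$ and the upper bound with $V=V_*$ gives
\[
 \frac{|\hat\mSigma_j|}{|\hat\mSigma_*|}\ge\frac{\alpha_-^{b_j}}{\alpha_+^{a_j}}\Bigl|\mI_p+\frac{\theta_-}{\alpha_-}\hat\mOmega_j\Bigr| .
\]
The reverse inequality holds with the subscripts $+$ and $-$ exchanged.
Finally, for $\mA\succeq0$ and $t>0$, concavity gives
\begin{equation}\label{eq:conc}
 \min(t,1)\log|\mI+\mA|\le\log|\mI+t\mA|\le\max(t,1)\log|\mI+\mA| .
\end{equation}
So replacing $\theta_\pm/\alpha_\pm$ by $1-x_\pm$ changes the log determinant by $o_p(1)\log|\mI_p+\hat\mOmega_j|$, uniformly in $j$. \qed

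\subsection{Proof of Theorem \ref{thm:ic}}

For positive definite $\mA$ we have $\mN^\top\mA^{-1}\mN\succeq(\mN^\top\mA\mN)^{-1}$.
Taking $\mA=\mSigma_*^{-1/2}\mS\mSigma_*^{-1/2}$ gives
\[
 \mQ_j\mX_*\mTheta_*\mS^{-1}\mTheta_*^\top\mX_*^\top\mQ_j\succeq(n\hat\tau)^{-1}\mQ_j\mX_*\mTheta_*\mSigma_*^{-1}\mTheta_*^\top\mX_*^\top\mQ_j .
\]
By Sylvester's identity, for all $j$ and all $t>0$,
\begin{equation}\label{eq:tau}
 \log|\mI_p+t\hat\mOmega_j|\ge\log|\mI_p+t\mOmega_j/\hat\tau| .
\end{equation}
Combine Theorem~\ref{thm:lr} with \eqref{eq:conc}, \eqref{eq:tau} and Assumption~\ref{ass:scale}, and recall that $x_-\le c$.
Uniformly in $j\in\cJ$, we get
\begin{align*}
 \frac{{\rm IC}_m(j)-{\rm IC}_m(j_*)}n\ge{}&a_j\{\kappa+\log(1-x_+)\}-\kappa b_j-o_p(\kappa)(a_j+b_j)\\
 &+(1-o_p(1))\bigl\{\log|\mI_p+(1-x_-)\mOmega_j|-b_j\log(1-x_-)\bigr\}.
\end{align*}
By \eqref{eq:L} and \eqref{eq:S}, the right side is at least $(\eta-o_p(1))\kappa(a_j+b_j)$ for a constant $\eta>0$.
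With probability tending to one, it is positive for all $j\ne j_*$ at once. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

The hypotheses imply $p\to\infty$, $d=o(p)$, $\ell c\to\infty$ and $x_+=O(c)$.
Arguing along subsequences, we may assume that $(h\log k)/c$ converges.
For $i\notin j$, the unit vector $\bm u_i$ is orthogonal to $\mX_j$.
Computing the Gram determinant of $(\mX_j,\bm u_i,\mY)$ in two orders gives
\begin{equation}\label{eq:dist}
 |\hat\mSigma_{j\cup\{i\}}|/|\hat\mSigma_j|=\dist^2\bigl(\bm u_i,\operatorname{span}(\mX_j,\mY)\bigr).
\end{equation}

Mark the rows independently with a probability $c'=c+o(c)$ to be specified.
Let $f_i$ be the proportion of marked rows in block $i$.
Fix $t\in(0,1)$, and let $x=c+t(x_+-c)$ in case (1) and $x=c+t(x_--c)$ in case (2).
From now on, $i$ is the first block minimizing $|f_i-x|$. We claim that
\begin{equation}\label{eq:block}
 f_i=x+o_p(c).
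\end{equation}
If $h\log k=o(c)$, then $x=c+o(c)$ by \eqref{eq:xpm}, and Chebyshev's inequality for a single block suffices.
Otherwise $\log k\asymp\ell c\to\infty$. Put $z=\lfloor\ell x\rfloor$.
Since $x\asymp c$ and $x$ is bounded away from one, the partial derivatives of $D$ are bounded between $(x,c)$ and $(z/\ell,c')$.
By convexity,
\[
 D(z/\ell\|c')=D(x\|c)+o(c)\le th\log k+o(c).
\]
By Stirling's formula, a given block has exactly $z$ marks with probability at least $(8z)^{-1/2}e^{-\ell D(z/\ell\|c')}\ge k^{-t-o(1)}$.
The $k-1$ blocks are independent, so \eqref{eq:block} follows.

We shall use the following fact (Davidson and Szarek, 2001, Theorem~II.13).
For $a\le b$, the singular values of an $a\times b$ standard normal matrix lie within $\sqrt a+u$ of $\sqrt b$ with probability at least $1-2e^{-u^2/2}$.

\medskip\noindent\emph{Case (1).}
Let $c'=c(1-p^{-1/4})$, $j_*=\{1\}$ and $\mTheta_*=\bm0$.
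Obtain $\mE$ from an $n\times p$ standard normal matrix $\mG$ by multiplying the unmarked rows by $n^{-2}$.
Assumption~\ref{ass:exch} holds because the rows have a density, and Assumption~\ref{ass:scale} holds because $\hat\tau=1$.

With probability tending to one, at most $p-p^{3/4}/2$ rows are marked, the marked submatrix of $\mG$ has smallest singular value at least one, and $\|\mG\|\le3\sqrt n$.
There is then a vector $\bm y$ with $\|\bm y\|\le1$ such that $\mE\bm y$ agrees with $\bm u_i$ on all marked rows.
It satisfies $\|\bm u_i-\mE\bm y\|\le\sqrt{1-f_i}+3n^{-3/2}$.
By \eqref{eq:dist} and \eqref{eq:block},
\[
 |\hat\mSigma_{\{1,i\}}|/|\hat\mSigma_*|\le1-x_++(1-t)(x_+-c)+o_p(c).
\]
By hypothesis, $1-x_+\le e^{-(1+2\eta)\kappa}$ for some $\eta>0$ and all large $n$.
Since $\kappa\asymp c$, we can fix $t$ so close to one that the right side is below $e^{-(1+\eta)\kappa}$ with probability tending to one.
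The criterion then prefers $\{1,i\}$ to $j_*$ with probability tending to one.

\medskip\noindent\emph{Case (2).}
Let $c'=c(1+p^{-1/4})$, $j_*=\omega$ and $\mX_*\mTheta_*=\sqrt{n\delta}\,(\mU,\bm O)$.
In an unmarked row of $\mE$, let the first $d$ entries be independent $N(0,1/(1-c'))$ and the others zero.
In a marked row, let the last $p-d$ entries be independent $N(0,1/c')$ and the others zero.
Then $\mSigma_*=\mI_p$, and $\mOmega_j$ has $b_j$ eigenvalues equal to $\delta$.
There are $n_0=(1-c')n(1+o_p(1))$ unmarked rows and, with probability tending to one, at least $p$ marked rows.
This gives Assumption~\ref{ass:exch}.
Assumption~\ref{ass:scale} follows from the singular value bound and $d=o(n)$.

We bound from below the distance in \eqref{eq:dist} for $j=\omega\setminus\{i\}$.
Restricting all vectors to the unmarked rows can only decrease it, and we do so.
The nonzero columns of $\mY$ are then $\sqrt{n\delta}\,\bm u_{i'}+\bm g_{i'}$ for $2\le i'\le k$, where, given the marks, the $\bm g_{i'}$ are independent $N(\bm0,\mI_{n_0}/(1-c'))$.
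Let $\mQ$ project onto the orthogonal complement of $\bm1$ and of all $\bm u_{i'}$ and $\bm g_{i'}$ with $i'\ne i$.
Put $\gamma=\|\mQ\bm u_i\|^2$.

On block $i$, every linear combination of $\bm1$ and the $\bm u_{i'}$, $i'\ne i$, is constant.
So the squared distance from $\bm u_i$ to their span is at least $1-f_i-hT^2/\{\ell(1-f_i)\}$, where $T$ is the sum of the signs of $\bm u_i$ over the unmarked rows.
Given all the block counts, the unmarked rows of block $i$ form a uniform random subset of it, so the conditional mean of $T^2$ is at most $\ell(1-f_i)$.
Projecting off the $d-1$ isotropic vectors $\bm g_{i'}$ removes a further $O_p(d/n)=O_p(h)$. Hence
\[
 \gamma\ge1-f_i-O_p(h)=1-x-o_p(c).
\]
Write $\mQ\bm g_i=\alpha\gamma^{-1/2}\mQ\bm u_i+\bm g'$ with $\bm g'\perp\mQ\bm u_i$.
Given the marks, $\bm g_i$ is independent of $\mQ$.
Thus $\alpha=O_p(1)$ and $\|\bm g'\|^2=n(1+o_p(1))$.
The restricted distance is the distance from $\mQ\bm u_i$ to the line spanned by $\sqrt{n\delta}\,\mQ\bm u_i+\mQ\bm g_i$.
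The hypothesis implies $\delta=O(c)$, so we obtain
\[
 \frac{|\hat\mSigma_{\omega\setminus\{i\}}|}{|\hat\mSigma_*|}\le\frac1\gamma+\frac{(\sqrt{n\delta}+\alpha\gamma^{-1/2})^2}{\|\bm g'\|^2}\le\frac1{1-x}+\delta+o_p(c).
\]
For some $\eta>0$ and $t$ close to one, this is below $e^{(1-\eta)\kappa}$ with probability tending to one.
The criterion then prefers $\omega\setminus\{i\}$ to $j_*$ with probability tending to one. \qed

\subsection{Proof of Theorem \ref{thm:mpic}}

The sequence $\kappa$ is bounded, and $n\kappa\asymp p+\log n\to\infty$.
In both cases $h=o(\kappa)$ and $c+h\log k=O(\kappa)$. In particular, $k=o(n)$.

We first check that the slope is $\kappa$.
Uniformly in $j$, the first term of $m_{\rm Approx}$ contributes
\[
 \frac{np(2n-p-1)(k_j-k_*)}{(n-p-k_j-1)(n-p-k_*-1)}=n\{(1-c)^{-2}-1\}(k_j-k_*)(1+o(1))
\]
to $m(j)-m(j_*)$.
The second term is $g(k_j)$, where $g(t)=2\log(1+c^{-\varepsilon t})$.
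For $t\ge1$,
\[
 |g'(t)-2\varepsilon\log(1/c)|\le2\varepsilon c^\varepsilon\log(1/c)\le2/e .
\]
So $m_{\rm Approx}$ has slope $\kappa$.
For $m_\pi$ we argue as in Lemma~2.1 of Kono and Kubokawa (2022): bound $\pi(\mTheta\mid\hat\mSigma_j)$ by $|\hat\mSigma_j|^{-k_j/2}$ and evaluate the Gaussian integral.
For every $\mY$ with $\hat\mSigma_j$ nonsingular, the second term in the braces defining $m_\pi$ is then at most
\[
 (n/p)^{\varepsilon k_j}(2\pi)^{pk_j/2}|\mX_j^\top\mX_j|^{-p/2}\le\{n^\varepsilon(C/n)^{p/2}\}^{k_j},
\]
where $C$ does not depend on $n$ or $j$.
This is at most one for large $n$, so $m_\pi$ has the same slope.

In case (1), \eqref{eq:xpm} gives $x_+=c+o(\kappa)$.
Since $\kappa\ge(1-c)^{-2}-1\ge-2\log(1-c)$, condition \eqref{eq:L} holds.

Now let $p/\log n\to\infty$.
Then $\kappa\sim(1-c)^{-2}-1\asymp c$, and $(1-e^{-\kappa})/c$ tends to some $y_0>1$ with $c_0y_0<1$.
On the set $\{y\ge1:c_0y<1\}$, the functions $D(cy\|c)/c$ converge locally uniformly.
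The limit is continuous and strictly increasing, and its value at $y_0$ is $\beta(c_0)$.
So $\limsup(h\log k)/c<\beta(c_0)$ implies $\limsup x_+/c<y_0$, which gives \eqref{eq:L}.
In both cases \eqref{eq:L} implies $\limsup x_+<1$, and Theorem~\ref{thm:ic} gives consistency.

For the converse statements, keep $p/\log n\to\infty$ and use balanced block designs.
If $(k\log k)/p$ tends to a finite limit greater than $\beta(c_0)$, then $\liminf x_+/c>y_0$ and Theorem~\ref{thm:sharp}(1) applies.
If instead $k\log k=o(p)$, then case (1) holds and $-\log(1-x_-)\le\kappa/2$.
For any $t\in(1/2,1)$ we can then define $\delta>0$ by $\log\{(1-x_-)^{-1}+\delta\}=t\kappa$.
Theorem~\ref{thm:sharp}(2) gives an example of inconsistency in which the left side of \eqref{eq:S} equals $t$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

Bounding the norm by the trace gives $E\hat\tau\le k$.
So $\hat\tau=O_p(1)$, and by \eqref{eq:tau} there is a constant $\eta>0$ such that
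\[
 \log|\mI_p+t\hat\mOmega_j|\ge\gamma_j\log(1+t\eta p/\hat\tau)\qquad(j\in\cJ_-,\ t>0).
\]
Put $\Lambda_j=\log(|\hat\mSigma_j|/|\hat\mSigma_*|)$.

In case (1), apply Theorem~\ref{thm:lr} with $\kappa=c$, noting that $x_\pm=c+o(c)$.
For $j\in\cJ_+$ we get $\Lambda_j=a_j\log(1-c)+o_p(c)$.
For $j\in\cJ_-$ we get $\Lambda_j\ge(\gamma_j-o_p(1))\log p$.
The conditions on $\mu_j$ now give consistency.

In case (2), exchangeability and $\mH\bm1_n=\bm0$ give $E\mH=p\mJ/(n-1)$, conditionally on $\mS$ being nonsingular.
Hence $\zeta\le\|\mZ\|^2\le\tr(\mU^\top\mH\mU)=O_p(1/n)$.
Let $n\kappa$ be the minimum of $\sqrt n$ and of the $\mu_j$ with $j\in\cJ_+\setminus\{j_*\}$, so that $n\kappa\to\infty$.
Then \eqref{eq:two} holds with $x_\pm$ replaced by $0$, and so does the conclusion of Theorem~\ref{thm:lr}.
For $j\in\cJ_+\setminus\{j_*\}$ this gives $n\Lambda_j=o_p(\mu_j)$.
For $j\in\cJ_-$ it gives $\Lambda_j\ge(1-o_p(1))\log(1+\eta/\hat\tau)-o_p(1)$, which is bounded away from zero in probability.
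Consistency follows.

Finally, let the rows be i.i.d.\ normal, and let $\mX$ be any matrix of rank $k$.
Consider the $k$ vectors in $\R^{n+1}$ with coordinates
\[
 \sqrt{\frac2{n+1}}\cos\frac{\pi l(i-1/2)}{n+1}\quad(1\le i\le n+1),\qquad l=1,\dots,k .
\]
They are orthonormal and orthogonal to $\bm1_{n+1}$.
Choose a linear isometry $\bm\Gamma$ from $\R^n$ onto $\bm1_{n+1}^\perp$ that maps the column space of $\mX$ onto their span.
Let $\mE'$ have $n+1$ independent $N(\bm0,\mSigma_*)$ rows, so that we may take $\mE=\bm\Gamma^\top\mE'$.
Regress $\bm\Gamma\mX_*\mTheta_*+\mE'$ on $(\bm1_{n+1},\bm\Gamma\mX_j)$.
The residual matrix is $\mY^\top\mQ_j\mY$, and the noncentrality matrix is $n\mOmega_j$.
The new design has an intercept and centered leverage at most $2k/(n+1)$.
The bounds on $\Lambda_j$ above hold for it, and therefore also for the original problem. \qed

\end{document}
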